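# How negatively can inter-point distances be associated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sarkar, Ghosh and Goswami proposed a test of independence based on a signed coefficient $g\in[-1,1]$, which measures the association between the inter-point distances of two random vectors. We ask how close to $-1$ this coefficient can be when the vectors have dimension $d$ and the distances are computed in the $\ell_r$ and $\ell_s$ norms. For finite $r$ and $s$, there are three regimes. If neither norm is Euclidean, the infimum of $1+g$ is exponentially small in $d$. If one norm is Euclidean and the other has exponent at most 2, it is only polynomially small. If one norm is Euclidean and the other has exponent larger than 2, it lies between two stretched exponentials. The same classification holds for the size of the largest sample in which every observation ranks the others in exactly opposite orders in the two spaces.

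**Keywords:** Inter-point distance; $\ell_r$ norm; measure of association; negative type; ordinal embedding.

## 1 Introduction

Many tests of independence between two random vectors $\mathbf X$ and $\mathbf Y$ compare the distances among the observations on $\mathbf X$ with those among the observations on $\mathbf Y$ (see, e.g., Friedman and Rafsky, 1983; Székely et al., 2007; Heller et al., 2013). Biswas et al. (2016) noted that these distances can be negatively associated, and that some tests then perform poorly. Sarkar, Ghosh and Goswami (preprint) retained the signs of the $2\times2$ tables of Heller et al. (2013). Their statistic converges to a coefficient $g\in[-1,1]$, and their test treats positive and negative values alike.

However, the two signs are not alike geometrically. With a common norm, the value $1$ is attained by $\mathbf Y=\mathbf X$. For a value near $-1$, the close neighbours of an observation in one space must be far from it in the other, although the observation is closest to itself in both. This raises the question of how strong a negative association can be.

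The closest earlier work concerns the realization of a prescribed order of distances. Bilu and Linial (2005) showed that almost all orders on $n$ points need Euclidean dimension proportional to $n$, and that some orders need dimension at least proportional to $\log n$ in every norm. Maldonado et al. (2026) give a recent account of this subject. Ranđelović (2024) showed that any admissible pair of nearest and farthest neighbour maps on exponentially many points can be realized in Euclidean space. In particular, nearest and farthest neighbours can be exchanged in exponentially large samples. Our problem is different, because the whole order has to be reversed, but we may choose the order that makes this easiest. We are not aware of published bounds for this problem, or for the range of $g$.

We show that the answer depends on the two norms, and that it changes abruptly at the Euclidean norm. The main result is stated in Section 2. Sections 3 and 4 describe the constructions and the upper bounds behind it. All proofs are given in the Appendix.

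## 2 The smallest value of the coefficient

Let $\mathbf Z_i=(\mathbf X_i,\mathbf Y_i)$, $i\geq1$, be independent random vectors with a common Lebesgue density on $\mathbb R^d\times\mathbb R^d$. For $r,s\in[1,\infty]$, write $d^{\mathbf X}_{ij}=\|\mathbf X_i-\mathbf X_j\|_r$ and $d^{\mathbf Y}_{ij}=\|\mathbf Y_i-\mathbf Y_j\|_s$. Consider the events $A=\{d^{\mathbf X}_{13}\le d^{\mathbf X}_{12}\}$ and $B=\{d^{\mathbf Y}_{13}\le d^{\mathbf Y}_{12}\}$. Let $\pi_{11},\pi_{12},\pi_{21},\pi_{22}$ be the conditional probabilities of $A\cap B$, $A\cap B^c$, $A^c\cap B$, $A^c\cap B^c$ given $\mathbf Z_1,\mathbf Z_2$. With a circle denoting summation over an index, the coefficient of Sarkar, Ghosh and Goswami is

$$
g=\mathrm E(\phi),\qquad \phi=\frac{\pi_{11}\pi_{22}-\pi_{12}\pi_{21}}{\sqrt{\pi_{1\circ}\pi_{2\circ}\pi_{\circ1}\pi_{\circ2}}}.
$$

The denominator is positive almost surely. We define $\gamma_d(r,s)$ as the infimum of $1+g$ over all densities. It is symmetric in $r$ and $s$.

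Throughout this article, $c$ and $C$ denote positive constants that depend only on $r$ and $s$ and may change from line to line. Except in Theorem 2, $d$ is assumed to be sufficiently large in terms of $r$ and $s$.

**Theorem 1.**

*(a) If $r,s\in[1,\infty]$ are both different from 2, then $e^{-Cd}\le\gamma_d(r,s)\le e^{-cd}$.*

*(b) If $1\le s\le2$, then $d^{-C}\le\gamma_d(2,s)\le d^{-c}$.*

*(c) If $2<s<\infty$, then $\exp(-d^{0.97})\le\gamma_d(2,s)\le\exp(-c\sqrt d)$.*

Thus, replacing one of two Euclidean distances by the $\ell_1$ distance leaves the gap polynomial, while replacing both makes it exponentially small. In case (c), the gap is neither polynomial nor exponential.

To prove this theorem, we pass to finite configurations. We call a finite family $(\mathbf x_i,\mathbf y_i)$, with distinct $\mathbf x_i$'s and distinct $\mathbf y_i$'s, *reversed* if

$$
(d^{\mathbf X}_{ij}-d^{\mathbf X}_{ik})(d^{\mathbf Y}_{ij}-d^{\mathbf Y}_{ik})<0\quad\text{for all distinct } i,j,k.
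$$

In such a sample, every table of Heller et al. (2013) with nonzero margins has correlation $-1$. Let $N_d(r,s)$ be the largest size of a reversed family.

**Theorem 2.** *For all $d,r,s$, the number $N=N_d(r,s)$ is at most $45^d$, and*

$$
(N+1)^{-3}\le\gamma_d(r,s)\le\frac{6+2\log N}{N}.
$$

Theorem 1 follows at once from this result and Theorems 3 and 4 below.

## 3 Construction of reversed families

Call a sequence $\mathbf x_1,\ldots,\mathbf x_n$ *unanimous* if, for every $i$, the distance $\|\mathbf x_i-\mathbf x_j\|$ is strictly increasing in $j\ne i$. Pairing a unanimous sequence with another one read backwards gives a reversed family.

A sequence with very rapidly increasing norms is unanimous if its directions are pairwise obtuse. In Euclidean space, there are at most $d+1$ such directions (Rankin, 1955). In $\ell_r$, the role of the inner product is played by $\sum_l\operatorname{sgn}(u_l)|u_l|^{r-1}v_l$. For $r\neq2$, the mean and the signed $(r-1)$-th moment of a random variable can have opposite signs, and this yields exponentially many pairwise obtuse directions.

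When one norm is Euclidean, we use a different construction. For $s>2$, the function $|u-v|^s$ is not of negative type. We use this to map a code of length about $\sqrt d$ into $\ell_s^d$ in such a way that closer codewords are sent farther apart.

**Theorem 3.**

*(a) If $r,s\in[1,\infty]$ are both different from 2, then $N_d(r,s)\ge e^{cd}$.*

*(b) If $1\le s\le2$, then $N_d(2,s)\ge d$.*

*(c) If $2<s<\infty$, then $N_d(2,s)\ge e^{c\sqrt d}$.*

## 4 Upper bounds when one distance is Euclidean

The next theorem shows that a single Euclidean distance rules out exponentially large reversed families, provided the other exponent is finite.

**Theorem 4.** *If $1\le s\le2$, then $N_d(2,s)\le d^C$. If $2<s<\infty$, then*

$$
\log N_d(2,s)\le Cd^{32/33}\log^2d.
$$

In both cases, we first pass to a subfamily in which all $\mathbf y$-distances are comparable. For $s\le2$, we then reweight the observations so that all of them have the same mean squared $\mathbf x$-distance from the others, up to a diagonal correction. The positivity that underlies distance covariance (Székely et al., 2007; Lyons, 2013) then limits the negative association.

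For $s>2$, this positivity is not available. Instead, we note that the pairs of distances in a reversed family lie on decreasing curves. We construct a two-parameter exponential family of distributions on pairs of observations. Unless the $\mathbf x_i$'s contain a cluster, the means of this family fill more area than a curve permits. Repeated extraction of clusters gives the bound.

## 5 Concluding remarks

We have classified all pairs of finite exponents according to the strength of the negative association that they allow. The normalization of the tables is not essential. The average over $\mathbf Z_1$ of Kendall's coefficient between the two distances from $\mathbf Z_1$ is $\tau=4\mathrm E(\pi_{11})-1$. The proof of Theorem 2 gives $(N+1)^{-3}\le \mathrm E(\pi_{11})\le1+g$, so Theorem 1 also holds for the infimum of $1+\tau$.

These are extremal results. In particular, the distributions used for Theorem 1(a) range over a very large number of scales, and they are not meant as models for data. We have not optimized the power of $d$ in Theorem 1(b), and the exact exponent in Theorem 1(c) remains open. For the pair $(2,\infty)$, which Theorem 1 does not cover, we have only the general bounds of Theorem 2.

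## Appendix. Proofs and mathematical details

**Proof of Theorem 2:** Consider a reversed family whose $\mathbf x_i$'s have diameter $\Delta>0$. By comparing volumes, we can cover these points by at most $15^d$ balls of radius $\Delta/7$ centred at points of the family. Let $S$ index the points in one ball. Some $\mathbf x_k$ is at distance at least $\Delta/2$ from its centre. So $d^{\mathbf X}_{ik}>d^{\mathbf X}_{ij}$, and hence $d^{\mathbf Y}_{ij}>d^{\mathbf Y}_{ik}$, for all distinct $i,j\in S$.

If $\|\mathbf u-\mathbf v\|\ge\|\mathbf u\|\ge\|\mathbf v\|>0$, the triangle inequality shows that $\mathbf u/\|\mathbf u\|$ and $\mathbf v/\|\mathbf v\|$ are at distance at least 1. Applying this to the vectors $\mathbf y_i-\mathbf y_k$ and comparing volumes again, we get $|S|\le3^d$. Thus $N\le45^d$. A similar packing argument appears in Bilu and Linial (2005).

Next, note that

$$
-\phi\le\Big(\frac{\pi_{12}}{\pi_{1\circ}}\cdot\frac{\pi_{21}}{\pi_{\circ1}}\cdot\frac{\pi_{12}}{\pi_{\circ2}}\cdot\frac{\pi_{21}}{\pi_{2\circ}}\Big)^{1/2}\le1-\pi_{11},
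$$

since each of the first two ratios is at most $1-\pi_{11}$. So $1+g\ge \mathrm E(\pi_{11})$. Almost surely, a sample of size $N+1$ has no tied distances, and it cannot be reversed. It therefore contains distinct $i,j,k$ such that $k$ is closer to $i$ than $j$ is in both spaces. The union bound gives $\mathrm E(\pi_{11})\ge(N+1)^{-3}$.

For the other bound, take a reversed family of size $N$, and form the equal mixture of uniform distributions on small balls around its points. Choose the balls so small that all comparisons in the family persist, and that distances within balls are smaller than distances between balls in both spaces.

Suppose that the ball of $\mathbf Z_2$ is the $k$-th nearest to that of $\mathbf Z_1$ in $\mathbf x$-distance, where $2\le k\le N-2$. Then $U=N\pi_{12}\ge k-1$, $V=N\pi_{21}\ge N-k-1$ and $\pi_{11}+\pi_{22}\le2/N$. By the inequality of arithmetic and geometric means,

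$$
1+\phi\le1-\frac{UV-1}{(U+1)(V+1)}=\frac1{U+1}+\frac1{V+1}\le\frac1k+\frac1{N-k}.
$$

Each $k$ has probability $1/N$. The remaining cases have total probability at most $3/N$, and in them $1+\phi\le2$. Summing over all cases completes the proof. □

**Proof of Theorem 3:** (a) It suffices to construct a unanimous sequence of length at least $e^{cd}$ in $\ell_r^d$ for each $r\neq2$. For $r=\infty$, enumerate $\{-1,1\}^d$ as $\mathbf u_1,\ldots,\mathbf u_n$ and take $\mathbf x_j=j\mathbf u_j$. Then $\|\mathbf x_i-\mathbf x_j\|_\infty=i+j$ for $i\ne j$.

For finite $r$, put $J(t)=\operatorname{sgn}(t)|t|^{r-1}$. Let $W$ take the values $1$ and $-2$ with probabilities $p$ and $1-p$, where $p/(1-p)=2^{r/2}$. Then

$$
\mathrm E(W)\,\mathrm E\{J(W)\}=(1-p)^2(2^{r/2}-2)(2^{r/2}-2^{r-1})<0.
$$

Draw $n=\lceil e^{cd}\rceil$ vectors $\mathbf u_i$ whose coordinates are independent copies of $W$. For small $c$, Hoeffding's inequality and the union bound show that, with positive probability, $\sum_lJ(u_{il})u_{jl}<0$ for all $i\ne j$. Fix such vectors. Since their coordinates are nonzero, differentiation gives

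$$
\|\mathbf u_i-t\mathbf u_j\|_r=\|\mathbf u_i\|_r+\kappa_{ij}t+o(t)\quad\text{as } t\to0,\qquad\text{where }\kappa_{ij}>0.
$$

Put $\mathbf x_j=R^j\mathbf u_j$. As $R\to\infty$,

$$
\|\mathbf x_i-\mathbf x_j\|_r=\begin{cases}R^i\|\mathbf u_i\|_r+\{\kappa_{ij}+o(1)\}R^j,&j<i,\\ \{\|\mathbf u_j\|_r+o(1)\}R^j,&j>i.\end{cases}
$$

So the sequence is unanimous for large $R$.

(b) If $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis, the sequence $(j\mathbf e_j)$ is unanimous for every finite exponent.

(c) Let $m=\lfloor\sqrt{d/72}\rfloor$. For a word $w\in\{1,2,3,4\}^m$, let $\mathbf u(w)\in\mathbb R^{4m}$ consist of the indicator vectors of its letters. Let $\mathbf v(w)\in\mathbb R^{72m^2}$ have the coordinates $\varphi(w_l)\psi(w_{l'})$. Here $l,l'\le m$, while $\varphi$ runs over the 12 arrangements of $(1,-1,0,0)$ and $\psi$ over the 6 arrangements of $(1,1,-1,-1)$. We pad both vectors with zeros to length $d$.

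Suppose that $w$ and $w'$ agree in a proportion $\theta$ of their letters, and choose a coordinate $(l,l',\varphi,\psi)$ uniformly. The values $\varphi(w_l)$ and $\varphi(w'_l)$ are equal and nonzero with probability $\theta/2$, and opposite and nonzero with probability $(1-\theta)/6$. Exactly one of them is zero with probability $2(1-\theta)/3$. Independently, $\psi(w_{l'})$ and $\psi(w'_{l'})$ differ with probability $2(1-\theta)/3$. Hence

$$
\frac{\|\mathbf v(w)-\mathbf v(w')\|_s^s}{72m^2}=G(\theta):=\frac23(1-\theta)+\frac{2^s}{18}(1-\theta)(1+8\theta).
$$

We have $G'(\theta)>0$ for $\theta<\theta_s=(7-12\cdot2^{-s})/16$, and $\theta_s>1/4$ because $s>2$. By Hoeffding's inequality for uniformly random words, there are at least $e^{cm}$ words $w^{(i)}$ whose pairwise agreements are all below $\theta_s$. Among these words, the $\mathbf v$-distance is strictly increasing in $\theta$, while the Euclidean $\mathbf u$-distance is strictly decreasing.

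It remains to break the ties. The pair formed by a random coordinate of $\mathbf v(w)$ and the same coordinate of $\mathbf v(w')$ is exchangeable, and its law depends only on $\theta$. So $\|\sigma\mathbf v(w)-\sigma'\mathbf v(w')\|_s^s$ depends only on $(\theta,\sigma,\sigma')$. As a function of $(\sigma,\sigma')$, it is symmetric, homogeneous of degree $s$ and continuously differentiable. By Euler's identity, its derivative in $\sigma'$ is positive at $(1,1)$. The same holds for $\mathbf u$, with exponent 2. Therefore

$$
\mathbf x_i=(1+\epsilon i)\,\mathbf u(w^{(i)}),\qquad \mathbf y_i=(1-\epsilon i)\,\mathbf v(w^{(i)})
$$

is a reversed family for small $\epsilon>0$. □

The proof of Theorem 4 needs five lemmas. From now on, $r$ and $s$ are finite, and we write $a_{ij}=\|\mathbf x_i-\mathbf x_j\|_r^r$ and $b_{ij}=\|\mathbf y_i-\mathbf y_j\|_s^s$. We use the theorem of Schoenberg (1938) that, for $s\le2$, the $b_{ij}$'s are the squared distances among points of some Euclidean space. The *spread* of a finite set is the ratio of its largest to its smallest nonzero distance, and it is taken as 1 for a single point. A *shell* about $\mathbf o$ is a set $\{\mathbf u:2^m\le\|\mathbf u-\mathbf o\|<2^{m+1}\}$, where $m$ is an integer.

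The first two lemmas follow the method used by Smyth and by Alon and Pudlák (2003) for equilateral sets (see Swanepoel, 2004).

**Lemma 1.** *Suppose that all $b_{ij}\le1$, and let $0<\eta\le1$. Then $(b_{ij})$ is entrywise within $\eta$ of a matrix of rank at most $Cd^2/\eta$. If $s\ge2$, the rank can be taken to be at most $Cd\eta^{-1/2}\log d$.*

*Proof:* Translate the points so that all $\|\mathbf y_i\|_s\le1$. In each term $|y_{il}-y_{jl}|^s$, round $y_{il}$ to a grid of mesh $c\eta/d$. The error is at most $\eta/d$, and the resulting matrix has at most $Cd/\eta$ distinct rows. Summing over $l$ gives the first claim.

For the second, interpolate $t\mapsto|t-u|^s$ linearly between the knots $\pm d^{-1/s}\{(1+\sqrt\eta)^n-1\}$, $n\geq0$. At most $C\eta^{-1/2}\log d$ knots are needed to cover $[-1,1]$, and this bounds the rank contributed by one coordinate. The interval containing $t$ has length at most $\sqrt\eta(|t|+d^{-1/s})$. Bounding the second derivative, we find that the error is at most $C\eta(|t|^s+|u|^s+1/d)$. These errors sum to at most $C\eta$ over the coordinates, and we rescale $\eta$. □

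**Lemma 2.** *Let $M$ be a square matrix with $|M_{ij}|\le1$ and $M_{ii}\ge\kappa>0$. Suppose that for every $\eta\in(0,1]$ it is entrywise within $\eta$ of a matrix of rank at most $K/\eta$, where $K\ge1$. Then, for every probability vector $\nu$,*

$$
\sum_{i,j}\nu_i\nu_j|M_{ij}|\ge\Big(\frac{\kappa^2}{16K}\Big)^2.
$$

*Proof:* Denote the left side by $e$, and let $M'$ be the approximation for $\eta=\kappa^2/(16K)$. The square of the trace of a matrix is at most its rank times the sum of its squared entries. For the matrix $(\sqrt{\nu_i\nu_j}M'_{ij})$, this gives $\kappa^2/4\le2(K/\eta)(e+\eta^2)$. So $e\ge\eta^2$. □

Taking $M_{ij}=1-b_{ij}$ and $\nu$ uniform, we obtain the following consequence for every finite exponent:

$$
\text{if } n \text{ points satisfy } 1-\epsilon\le b_{ij}\le1\text{ for all } i\neq j,\text{ then }\epsilon+1/n\ge cd^{-4}.\tag{1}
$$

**Lemma 3.** *In a reversed family, the $\mathbf y_i$'s meet at most $Cd^{10}$ shells about any point if either (i) the $\mathbf x_i$'s have spread at most 40, or (ii) $r=2$. The same holds with the two spaces interchanged.*

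*Proof:* Take the centre as the origin, and choose one point from every third occupied shell. This gives $\mathbf y_1,\ldots,\mathbf y_L$ with $\|\mathbf y_{i+1}\|_s>4\|\mathbf y_i\|_s$. The triangle inequality and reversal give

$$
a_{ik}<a_{ij}\quad\text{whenever } i\ne j\text{ and } k>\max(i,j).\tag{2}
$$

We bound the length of any sequence satisfying (2). Note that this property passes to subsequences.

(i) Put $t_i=a_{i,i+1}$. By (2), $t_j<a_{ij}\le t_i$ for $i<j<L$. So, if $i+n<L$, all values of $a$ between distinct points among $i,\ldots,i+n$ lie in $[t_{i+n},t_i]$. For $n=\lceil Cd^4\rceil$, (1) gives $t_{i+n}\le(1-cd^{-4})t_i$. Since $t_i\ge40^{-r}t_1$, we get $L\le Cd^8$.

(ii) Translate so that $\mathbf x_L=0$. By (2),

$$
\|\mathbf x_i-\mathbf x_j\|_2>\max(\|\mathbf x_i\|_2,\|\mathbf x_j\|_2)\quad\text{for distinct } i,j<L.
$$

So the points in one shell about the origin have spread at most 4, and there are at most $Cd^8$ of them by (i).

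If $m$ shells are occupied, we can select $n\ge cm/\log d$ points whose norms differ by factors of at least $d$. The last display shows that the cosines $u_{ij}$ between distinct selected points are at most $\epsilon=1/(2d)$. The matrix $(u_{ij})$ is positive semidefinite, with unit diagonal and rank at most $d$. Therefore

$$
2n\ge\sum_{i,j}(u_{ij}+1)(u_{ij}-\epsilon)\ge n^2/d-\epsilon n^2.
$$

So $n\le4d$, and $L\le Cd^9\log d$. □

**Lemma 4.** *Let $r=2$. Every reversed family of size $n$ has a subfamily of size at least $d^{-C}n$ whose $\mathbf y_i$'s have spread at most 40. If $s\le2$, we can require this of the $\mathbf x_i$'s as well.*

*Proof:* Call two disjoint subfamilies $\{i_1,\ldots,i_m\}$ and $\{j_1,\ldots,j_m\}$ *$\mathbf y$-separated* if every $\mathbf y$-distance within either of them is smaller than every $\mathbf y$-distance between them. In that case, reversal shows that the matrix

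$$
G_{tu}=\tfrac12(a_{i_tj_u}+a_{j_ti_u}-a_{i_ti_u}-a_{j_tj_u})\tag{3}
$$

has negative off-diagonal entries. It is the Gram matrix of the vectors $\mathbf x_{i_t}-\mathbf x_{j_t}$, so $m<m_0:=d+2$. This is a form of the known obstruction for complete bipartite graphs (see Bilu and Linial, 2005; Maldonado et al., 2026).

We may assume that $n\ge m_0$. Let $S_0$ be a subfamily of size $m_0$ with the least $\mathbf y$-diameter, and take one of its points as the origin. By Lemma 3, some shell $R\le\|\mathbf y\|_s<2R$ contains at least $c(n-1)d^{-10}$ points.

Suppose that a ball of radius $R/10$ centred in this shell contains a subfamily $S_1$ of size $m_0$. Then both $S_1$ and $S_0$ have diameter at most $R/5$, and all distances between them are at least $7R/10$. They are $\mathbf y$-separated, which is impossible. So a maximal set of points in the shell with mutual distances at least $R/10$ contains a proportion at least $1/m_0$ of the points in the shell. Its spread is at most 40.

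Now let $s\le2$. Restrict to this subfamily, and scale it so that $40^{-2}\le b_{ij}\le1$ for $i\ne j$. For two $\mathbf x$-separated subfamilies of size $m$, define $G$ by (3) with $b$ in place of $a$. By Schoenberg's theorem, $G$ is a Gram matrix. Its diagonal entries lie in $[40^{-2},1]$, and its other entries are negative. Since the sum of all entries is nonnegative, $\sum|G_{tu}|\le2m$. Lemmas 1 and 2 give $m\le Cd^4$. We can now repeat the selection with the two spaces interchanged, using Lemma 3(i) and $m_0$ of order $d^4$. □

The next lemma is the main step for $s>2$. Gaussian variables were used to find structured submatrices of low rank matrices by Lovett (2016). Here they show that a tilted distribution on pairs is a mixture of product distributions.

**Lemma 5.** *Let $r=2<s$ and $q=\lceil d^{10/11}\rceil$. Consider a reversed family whose $\mathbf y_i$'s have spread at most 40 and whose $\mathbf x_i$'s have diameter $\Delta$. Then a proportion at least $\exp(-Cq\log d)$ of its points form a subfamily of $\mathbf x$-diameter at most $\Delta/4$.*

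*Proof:* We may assume that there are at least two points. Normalize so that $\Delta=1$, $\|\mathbf y_i\|_s\le1$ and $\beta\le b_{ij}\le1$ for $i\ne j$, where $\beta=40^{-s}$.

*Step 1: a common box and a common curve.* We give each $i$ two labels. Put $\rho=q^{-1/s}$, and round the coordinates of $\mathbf y_i/\rho$ towards zero. The first label is the resulting integer vector. Its $\ell_1$ norm is at most $q$, so it takes at most $(2d+1)^q$ values.

Next, round the points $(a_{ij},b_{ij})$, $j\ne i$, down to points $(\tilde a_{ij},\tilde b_{ij})$ of the grid $q^{-1}\mathbb Z^2$. By reversal, these lie on a lattice path from $(0,1)$ to $(1,0)$ that moves only right and down. The second label is such a path, and it takes at most $4^q$ values.

Let $S$ be a largest class with common labels, and let $\Gamma$ be its path. For $i,j\in S$, we have $|y_{il}-y_{jl}|\le2\rho$ for all $l$. We also have $(\tilde a_{ij},\tilde b_{ij})\in\Gamma$, where we put $(\tilde a_{ii},\tilde b_{ii})=(0,1)$.

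Let $\delta$ be the proportion of pairs in $S^2$, diagonal included, with $a_{ij}\le1/64$. Some $\mathbf x$-ball of radius $1/8$ contains at least $\delta|S|$ points. So it suffices to prove that $\delta\ge e^{-Cq}$.

*Step 2: a variance bound.* On $[-1,1]$, we have $|u|^s=\sum_{n\ge0}\alpha_n\cos(\pi nu)$. Two integrations by parts give $|\alpha_n|\le Cn^{-2}$ for $n\ge1$. Hence, on $S^2$,

$$
b_{ij}=\frac{2^s}{q}\sum_{l=1}^d\sum_{n\ge0}\alpha_n\cos\frac{\pi n(y_{il}-y_{jl})}{2\rho}.\tag{4}
$$

Each cosine matrix is positive semidefinite, with unit diagonal and rank at most 2. Collecting terms according to their signs, we write $b=K^+-K^-$, where $K^\pm$ are positive semidefinite with entries bounded by $Cd/q$.

Choose $n_0=\lceil Cd/q\rceil$ so that $2^s(d/q)\sum_{n>n_0}|\alpha_n|\le\beta/4$. Put $D=2dn_0+d+3$, so that $D\le Cd^{12/11}$. Let $f=\lambda a+(1-\lambda)b$ with $0\le\lambda\le1$. We claim that, under any product distribution $\nu\otimes\nu$ on $S^2$,

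$$
\mathrm E(f)\le\{D\operatorname{var}(f)\}^{1/2}+\beta/4.\tag{5}
$$

Indeed, the matrix $T_{ij}=\sqrt{\nu_i\nu_j}\{\mathrm E(f)-f_{ij}\}$ has trace $\mathrm E(f)$ and squared Frobenius norm $\operatorname{var}(f)$. Splitting (4) at $n_0$ gives $T=T'+T''$, where $T'$ has rank at most $D$ and $T''$ has trace norm at most $\beta/4$. If $\Pi$ is the orthogonal projection onto the range of $T'$, then $\operatorname{tr}T=\operatorname{tr}(\Pi T)+\operatorname{tr}\{(I-\Pi)T''\}$. The Cauchy–Schwarz inequality now gives (5).

By Jensen's inequality and the law of total variance, (5) also holds under any mixture of such product distributions.

*Step 3: an exponential family.* Let $m=C_1D^{3/4}$, where $C_1$ will be chosen in Step 4. For $\theta\in(0,m)^2$, define a distribution on $S^2$ by

$$
P_\theta(i,j)\propto\exp(mK^+_{ij}-\theta_1a_{ij}-\theta_2b_{ij}).
$$

The exponent equals $W_{ij}+u_i+u_j$, where $u_i=-\theta_1\|\mathbf x_i\|_2^2$ and

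$$
W_{ij}=2\theta_1\mathbf x_i^\top\mathbf x_j+(m-\theta_2)K^+_{ij}+\theta_2K^-_{ij}.
$$

The matrix $W$ is positive semidefinite. Let $\xi$ be a centred normal vector with covariance $W$, and put $\omega_i=\exp(\xi_i-W_{ii}/2+u_i)$. Then $P_\theta(i,j)\propto\mathrm E(\omega_i\omega_j)$. So $P_\theta$ is a mixture of distributions $\nu\otimes\nu$, and (5) holds under it.

The exponent is bounded in absolute value by $Cmd/q\le CC_1q$. Suppose that $\delta<e^{-C_2q}$, where $C_2$ is sufficiently large in terms of $C_1$ and $s$. Then

$$
P_\theta(a\le1/64)\le q^{-2}\quad\text{for every }\theta.
$$

This event includes the diagonal, and $f\ge\beta$ outside it. So $\mathrm E(f)\ge\beta/2$, and (5) shows that $f$ has standard deviation at least $\beta/(4\sqrt D)$.

Moreover, $a-\tilde a$ and $b-\tilde b$ have $L^2(P_\theta)$ norms at most $2/q$. Since $(\tilde a,\tilde b)$ lies on a decreasing path, $\operatorname{cov}(\tilde a,\tilde b)\le0$. Passing to $(\tilde a,\tilde b)$ and back, we see that $\lambda a-(1-\lambda)b$ has standard deviation at least $\beta/(4\sqrt D)-4/q$. Now $\sqrt D=o(q)$. Therefore both eigenvalues of the covariance matrix $\Sigma_\theta$ of $(a,b)$ are at least $w^2$, where $w=\beta/(8\sqrt D)$.

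*Step 4: comparison of areas.* Let $\mu(\theta)\in[0,1]^2$ be the mean of $(a,b)$, and let $\sigma^2\geq w^2$ be the larger eigenvalue of $\Sigma_\theta$. Since $(\tilde a,\tilde b)\in\Gamma$,

$$
\operatorname{dist}(\mu(\theta),\Gamma)\le\sqrt2\,\sigma+3/q\le2\sigma.
$$

It follows that $\det\Sigma_\theta\ge w^2\{w^2+\operatorname{dist}(\mu(\theta),\Gamma)^2\}/5$. The derivative of $\mu$ is $-\Sigma_\theta$, which is negative definite, so $\mu$ is injective on $(0,m)^2$. A change of variables gives

$$
m^2\le\frac5{w^2}\int_{[0,1]^2}\frac{d\mathbf p}{w^2+\operatorname{dist}(\mathbf p,\Gamma)^2}.
$$

The path $\Gamma$ has length 2. So the part of the unit square within distance $t$ of it has area at most an absolute constant times $t$. Summing over $t=w,2w,4w,\ldots$, we obtain

$$
m^2\le C_3w^{-3}=C_3(8/\beta)^3D^{3/2},
$$

where $C_3$ is an absolute constant. This is a contradiction if $C_1^2>C_3(8/\beta)^3$. Hence $\delta\ge e^{-C_2q}$. □

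**Proof of Theorem 4:** *The case $s\le2$.* By Lemma 4, it suffices to bound the size of a reversed family with $\beta\le a_{ij},b_{ij}\le1$ for $i\ne j$, where $\beta=40^{-2}$.

Put $a^+_{ij}=a_{ij}+\mathbb I(i\ne j)$ and $Q(\nu)=\sum_{i,j}\nu_i\nu_ja^+_{ij}$. If $\sum_i w_i=0$, then

$$
Q(w)=-2\Big\|\sum_iw_i\mathbf x_i\Big\|_2^2-\|w\|_2^2\le-\|w\|_2^2.\tag{6}
$$

For a nonempty subfamily $S$, let $\nu$ maximize $Q$ over the probability vectors on $S$, and let $V_S\in[0,2]$ be the maximum. The first order conditions give $(a^+\nu)_i\le V_S$ on $S$, with equality on the support of $\nu$. By (6), every probability vector $\nu'$ on $S$ satisfies $Q(\nu')\le V_S-\|\nu'-\nu\|_2^2$. In particular, if $|S|\geq2$,

$$
V_{S\setminus\{i\}}\le V_S-\nu_i^2.\tag{7}
$$

We shall show that $p=\max_i\nu_i\ge cd^{-6}$ for every $S$. Deleting a point of largest weight repeatedly and using (7), we then find that the family has at most $Cd^{12}$ points.

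We may assume that $p\le\beta/4$, and we restrict all indices to the support of $\nu$. Since $V_S\ge(1+\beta)(1-p)$, the number $v=V_S-1$ lies in $[\beta/2,1]$. The matrix $H_{ij}=V_S-a^+_{ij}$ satisfies $H\nu=0$. Every vector is the sum of a multiple of $\nu$ and a vector with zero sum, so (6) shows that $H$ is positive semidefinite. By Schoenberg's theorem, $b_{ij}=B_{ii}+B_{jj}-2B_{ij}$ with $B$ positive semidefinite. So, for any numbers $t_i$,

$$
\sum_{i,j}\nu_i\nu_jH_{ij}(t_i-b_{ij})=2\sum_{i,j}\nu_i\nu_jH_{ij}B_{ij}\ge0.\tag{8}
$$

Take $t_i=\min\{b_{ij}:j\ne i,\ a_{ij}<v\}$, with $t_i=1$ if this set is empty. Put $M_{ij}=(v-a_{ij})(t_i-b_{ij})$. By reversal, $M_{ij}\le0$ for $i\ne j$. Also, $H_{ij}=v-a_{ij}$ for $i\neq j$, and $H_{ii}\le2$. So (8) gives

$$
\sum_{i,j}\nu_i\nu_j|M_{ij}|\le3\sum_i\nu_i^2\le3p.
$$

On the other hand, $|M_{ij}|\le1$ and $M_{ii}\ge\beta^2/2$. The matrix $(v-a_{ij})$ has rank at most $d+2$, and the rank of an entrywise product is at most the product of the ranks. By Lemma 1, we can therefore apply Lemma 2 with $K=Cd^3$. This gives $p\ge cd^{-6}$, as required.

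*The case $s>2$.* By Lemma 4, we may assume that $\beta\le b_{ij}\le1$ for $i\ne j$, where $\beta=40^{-s}$. We use the following theorem of Alon (2009). If an $n\times n$ real matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $\epsilon$ in absolute value, where $1/(2\sqrt n)\le\epsilon<1/4$, then its rank is at least $c\log n/\{\epsilon^2\log(1/\epsilon)\}$.

Put $\eta=d^{-2/33}$. Suppose that $n$ points of the family have all $b_{ij}\in[t,t+\eta]$ for $i\ne j$, where $t\ge\beta$. Let $b'$ be the second approximation in Lemma 1, and apply Alon's theorem to $(1-b'_{ij}/t)$ with $\epsilon=2\eta/\beta$. Either $n\le\epsilon^{-2}$, or $\log n\le C\eta^{3/2}d\log^2d$. In both cases,

$$
n\le L:=\exp(Cd^{10/11}\log^2d).\tag{9}
$$

Now let $S$ be a nonempty subfamily with $b_{ij}\ge t\ge\beta$ for $i\neq j$. We claim that it has a subfamily of size at least $|S|/L^3$ in which $b_{ij}>t+\eta$ for $i\neq j$. If $|S|<2L$, a single point will do.

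Otherwise, take a maximal $T\subseteq S$ in which all $b_{ij}\le t+\eta$. By (9), $|T|\le L$. By maximality, every $i\in S\setminus T$ satisfies $b_{ik}>t+\eta$ for some $k\in T$. So one $k$ serves for at least $|S|/(2L)$ indices $i$. By Lemma 3(i), a proportion at least $cd^{-10}$ of these lie in one shell $R\le\|\mathbf x_i-\mathbf x_k\|_2<2R$.

Their $\mathbf x$-diameter is less than $4R$, and Lemma 5 extracts from them a subfamily $S'$ of $\mathbf x$-diameter less than $R$. For large $d$, we have $|S'|\ge|S|/L^3$. For distinct $i,j\in S'$, we have $d^{\mathbf X}_{ij}<R\le d^{\mathbf X}_{ik}$, and hence $b_{ij}>b_{ik}>t+\eta$. This proves the claim.

Starting from $t=\beta$, apply the claim $\lceil1/\eta\rceil$ times. Since all $b_{ij}\le1$, only one point can remain. So the logarithm of the size of the family is at most $3\lceil1/\eta\rceil\log L\le Cd^{32/33}\log^2d$. □

## References

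Alon, N. (2009) Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, **18**, 3–15.

Alon, N. and Pudlák, P. (2003) Equilateral sets in $l_p^n$. *Geom. Funct. Anal.*, **13**, 467–482.

Bilu, Y. and Linial, N. (2005) Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory Ser. B*, **95**, 283–299.

Biswas, M., Sarkar, S. and Ghosh, A. K. (2016) On some exact distribution-free tests of independence between two random vectors of arbitrary dimensions. *J. Statist. Plann. Inference*, **175**, 78–86.

Friedman, J. H. and Rafsky, L. C. (1983) Graph-theoretic measures of multivariate association and prediction. *Ann. Statist.*, **11**, 377–391.

Heller, R., Heller, Y. and Gorfine, M. (2013) A consistent multivariate test of association based on ranks of distances. *Biometrika*, **100**, 503–510.

Lovett, S. (2016) Communication is bounded by root of rank. *J. ACM*, **63**, Article 1.

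Lyons, R. (2013) Distance covariance in metric spaces. *Ann. Probab.*, **41**, 3284–3305.

Maldonado, G. L., Martínez-Sandoval, L., Raggi, M. and Roldán-Pensado, E. (2026) Disconnected graphs and extremal bounds for realizable distance orders. arXiv:2608.15853.

Ranđelović, Ž. (2024) Minimal and maximal distances in metric spaces. arXiv:2409.14648.

Rankin, R. A. (1955) The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, **2**, 139–144.

Sarkar, S., Ghosh, A. K. and Goswami, A. (preprint) A consistent test of independence between two random vectors of arbitrary dimensions. Indian Statistical Institute, Kolkata.

Schoenberg, I. J. (1938) Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, **44**, 522–536.

Swanepoel, K. J. (2004) Equilateral sets in finite-dimensional normed spaces. arXiv:math/0406264.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007) Measuring and testing dependence by correlation of distances. *Ann. Statist.*, **35**, 2769–2794.
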